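# On the Limits of Estimating the Expected Privacy Loss of Label Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Busa-Fekete, Muñoz Medina, Syed and Vassilvitskii expressed the expected privacy loss of label differential privacy through a Jeffreys divergence. We ask how accurately it can be estimated from the noisy labels alone. We assume that the conditional label probability is measure-smooth with known exponent $\lambda$ and stays a known distance away from 0 and 1. For $n$ users, flipping probability $\pi$ and $N=n(1-2\pi)^2\ge1$, we give an estimator with error
$$O\big(n^{-2\lambda}+N^{-4\lambda/(4\lambda+1)}+N^{-1/2}\big)$$
in every separable metric space. We prove that this cannot be improved by more than a constant factor in the Hilbert space $\ell_2$, or by more than a factor $n^{o(1)}$ in any infinite space. Hence, in $\ell_2$ with $\lambda<1/4$, $\epsilon$-private labels give the same minimax rate as clean labels exactly when $\epsilon\gtrsim n^{\lambda-1/4}$. In $\ell_2$ with $\lambda<1/2$, the worst-case error of the nearest neighbor plug-in estimator is larger by a power of $N$, for every number of neighbors.

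## 1 Introduction

Under local label differential privacy, a user publishes a feature vector together with a randomly flipped label. The features may reveal much of what the flip is meant to hide [5, 6, 17]. Busa-Fekete et al. [6] measured this effect by an instance-based privacy loss, and showed that its expectation is governed by a Jeffreys divergence. They also gave nearest neighbor estimators for the maximum and the tail of the loss. These guarantees rest on measure-smoothness [8, 13] and do not involve the dimension. They assume access to clean labels, and no estimator is given for the expectation.

In this work we determine how far this approach to auditing can be taken for the expected loss. We keep the dimension-free assumption and give up the clean labels, which no party holds in a local deployment.

As an example, take smoothness exponent $\lambda=1/8$ and features in $\ell_2$. The nearest neighbor plug-in estimator has worst-case error of order at least $n^{-1/5}$, even with clean labels. The best possible error is $n^{-1/4}$. It remains $n^{-1/4}$ when the labels are flipped so often that $\epsilon=n^{-1/8}$, and it deteriorates for any $\epsilon$ of smaller order.

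The individual exponents have a history in Euclidean problems, where $\lambda$ corresponds to the Hölder exponent divided by the dimension. The exponent $4\lambda/(4\lambda+1)$ is classical for integral functionals of a density [2, 3]. The exponent $2\lambda$ arises for variance estimation on a grid [16] and for functionals under an irregular design [14]. Recent work on irregular designs treats a constant noise variance in fixed dimension [1, 9]. Nearest neighbor divergence estimators have been analyzed for Hölder densities bounded above and below [12]. Quadratic functionals have also been studied under local privacy of the whole record [7].

Our treatment of a cubic Taylor term adapts the multiresolution method of [11, 14, 15], and two of our lower bounds use the standard tools of random signs [3] and moment matching [18]. The ingredients that are new, to our knowledge, concern the absence of geometry. The first is a way to order a sample from any metric space so that it behaves like a regular grid at all scales. The second is an example in which two unobserved points make an arbitrary sign pattern measure-smooth.

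## 2 Expected privacy loss in binary classification

Let $(\mathcal X,\rho)$ be a separable metric space and $\mathbf P$ a distribution on $\mathcal X\times\{0,1\}$. Write $\mu$ for its feature marginal, $\eta(x)=\mathbf P(Y=1\mid X=x)$ and $p_+=\mathbf P(Y=1)$. The auditor sees $n$ independent pairs $(X_i,\tilde Y_i)$, where $\tilde Y_i$ is $Y_i$ flipped with a known probability $\pi\in[0,1/2)$. This release is $\epsilon$-label-locally private for $\epsilon=\log\frac{1-\pi}{\pi}$. We put
$$\alpha=1-2\pi=\tanh(\epsilon/2),\qquad N=n\alpha^2,\qquad W_i=(\tilde Y_i-\pi)/\alpha .$$
The debiased label $W_i$ has conditional mean $\eta(X_i)$ and lies in an interval of length $1/\alpha$.

The instance-based privacy loss is the increase in the log-odds of a user's true label caused by revealing $(X,\tilde Y)$. Let $h(z)=(2z-1)\log\frac z{1-z}$ and $\mathcal I=\mathbf E\,h(\eta(X))$. By [6, Eq. (2)], the expected loss is $h(\pi)+\mathcal F$, where
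$$\mathcal F=\mathcal I-h(p_+).$$
Since $h(\pi)$ is known, our target is $\mathcal F$.

**Definition 1.** *Fix $\lambda,C_\lambda>0$ and $\kappa\in(0,1/2)$. The class $\mathcal P(\mathcal X)$ consists of the distributions such that, for all $x,x'$ in the support of $\mu$,*
$$|\eta(x)-\eta(x')|\le C_\lambda\,\mu\big(B(x,\rho(x,x'))\big)^\lambda\qquad\text{and}\qquad\kappa\le\eta(x)\le1-\kappa,\tag{1}$$
*where $B(x,r)$ is the open ball.*

The first condition is measure-smoothness. The second bounds the worst-case leakage of the features, and without it the minimax error is infinite (Appendix A). The auditor knows neither $\mu$ nor its support.

**Definition 2.** *The minimax auditing error is $R(\mathcal X,n,\pi)=\inf_{\hat{\mathcal F}}\sup_{\mathbf P\in\mathcal P(\mathcal X)}\mathbf E|\hat{\mathcal F}-\mathcal F|$, where $\hat{\mathcal F}$ ranges over randomized functions of the noisy sample.*

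Throughout we assume $N\ge1$. Unless stated otherwise, the constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $\lambda,C_\lambda,\kappa$. Distance ties are broken by index. Proofs are given in the appendices.

## 3 Lower bounds for every auditor

We begin with the limits of estimation. Label noise produces two terms, and the unknown feature distribution produces a third.

**Theorem 1.** *The following hold for all $n$ and $\pi$ with $N\ge 1$.*

*(a) If $\mathcal X$ is infinite, then $R(\mathcal X,n,\pi)\gtrsim N^{-4\lambda/(4\lambda+1)}+N^{-1/2}$.*

*(b) If $\mathcal X$ is $\ell_2$, or Euclidean space of dimension at least $n^{2-4\lambda}$, then $R(\mathcal X,n,\pi)\gtrsim n^{-2\lambda}$.*

*(c) If $\mathcal X$ is infinite and $\gamma>0$, then $R(\mathcal X,n,\pi)\gtrsim n^{-2\lambda(1+\gamma)}$, with a constant that also depends on $\gamma$.*

The example behind (b) has two *hubs*, each of mass $1/(8n)$. Every other point has one of the hubs as its nearest neighbor and copies that hub's value of $\eta$. A ball that reaches from one value of $\eta$ to the other must then contain a hub, so (1) allows the values to differ by order $n^{-\lambda}$. A typical sample contains neither hub, and without them the values look like independent noise.

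A different local mechanism does not avoid these bounds. Suppose each user sends one message through an $\epsilon$-private randomizer of their label, chosen using all features and all earlier messages. If $Q_0,Q_1$ are its output laws, then $K_y=((1-\pi)Q_y-\pi Q_{1-y})/\alpha$ is a probability measure and $Q_y=(1-\pi)K_y+\pi K_{1-y}$. The transcript can therefore be simulated from the flipped labels, and Theorem 1 applies to it. This simulation argument is from [10].

## 4 An estimator that attains the bounds

The natural extension of [6] is a plug-in estimator. Let $\hat\eta_{n,k}(x)$ be the mean of $W_i$ over the $k$ nearest neighbors of $x$, clipped to $[\kappa,1-\kappa]$, and let $\hat{\mathcal I}_{n,k}=\frac1n\sum_ih(\hat\eta_{n,k}(X_i))$.

**Proposition 1.** *For every $k\in[n]$, $\sup_{\mathbf P\in\mathcal P(\ell_2)}\mathbf E|\hat{\mathcal I}_{n,k}-\mathcal I|\gtrsim N^{-2\lambda/(2\lambda+1)}$.*

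For $\lambda<1/2$ this exceeds the bounds of Theorem 1 by a power of $N$. We close the gap with a different estimator. In its construction we assume $\lambda\le1/4$. A larger exponent is replaced by $1/4$, which preserves (1).

**Ordering the sample.** Given $X_1,\dots,X_M$, let $b=\lceil4^{1/\lambda}\rceil$ and let $t^*$ be the least integer with $b^{t^*}\ge M$. Let $\mathcal A_{t^*}$ be the partition of $[M]$ into singletons. For $t=t^*-1,\dots,0$, form $\mathcal A_t$ as follows.

1. Each cell of $\mathcal A_{t+1}$ draws a uniformly random member as its representative.
2. Cells are merged if their representatives have the same nearest neighbor among $X_1,\dots,X_{b^t}$.

These partitions are nested, so we can list the points in an order that makes every cell of every partition an interval.

Write $\langle u\rangle$ for the average of the entries of a vector $u$, and $\|u\|_p=(\mathbf E\langle|u|^p\rangle)^{1/p}$. Products and functions of vectors are taken entrywise. For a divisor $K$ of $M$, the operator $\mathrm{Av}_K$ splits a vector into $K$ equal consecutive blocks and replaces each entry by its block mean.

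**Lemma 1.** *Suppose (1) holds with $\lambda\le1/4$, and let $1\le p<1/\lambda$. Let $\boldsymbol\eta$ list the values $\eta(X_i)$ in the above order. Then $\|\boldsymbol\eta-\mathrm{Av}_K\boldsymbol\eta\|_p\lesssim K^{-\lambda}$ for every divisor $K$ of $M$, with a constant that also depends on $p$.*

**The estimator.** If $n<12$, output 0. Otherwise let $m=2^J$ be the largest power of two with $6m\le n$, and set
$$j_0=\min\Big\{J,\Big\lceil\frac{\log_2N}{2\lambda+1}\Big\rceil\Big\},\qquad j_1=\min\Big\{J,\Big\lceil\frac{2\log_2N}{4\lambda+1}\Big\rceil\Big\},\qquad l(j)=\min\{j,\,3(j_1-j)\}.$$
Order the first $3m$ users as above and cut the list into $m$ consecutive triples. For $a=1,2,3$, let $w_a\in\mathbb R^m$ hold the debiased labels of the $a$-th members of the triples. On $\mathbb R^m$, let $\Pi_j$ average over $2^j$ equal consecutive blocks, which we call the blocks of level $j$. Put $D_j=\Pi_{j+1}-\Pi_j$ and $\Pi=\Pi_{j_0}$.

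The next $3m$ users provide a pilot estimate. Compute their clipped nearest neighbor estimator with $k=2^{J-j_0}$ and evaluate it at the first $3m$ users. Average within triples and apply $\Pi$, and call the result $g\in[\kappa,1-\kappa]^m$. With $h_r=h^{(r)}(g)$, define
$$
\begin{aligned}
T(x,y,z)={}&\Big\langle h_0+h_1\,\Pi x+\tfrac12h_2\,\Pi x\,\Pi y+\tfrac16h_3\,\Pi x\,\Pi y\,\Pi z\Big\rangle\\
&+\frac12\sum_{j_0\le j<j_1}\Big\langle\big(h_2+h_3\,\Pi_{l(j)}x\big)\,D_jy\,D_jz\Big\rangle .
\end{aligned}\tag{2}
$$
Let $Z_a=w_a-g$, and let $\hat p$ be the mean of all $W_i$, clipped to $[\kappa,1-\kappa]$. Our estimators are
$$\hat{\mathcal I}=\tfrac13\big[T(Z_1,Z_2,Z_3)+T(Z_2,Z_3,Z_1)+T(Z_3,Z_1,Z_2)\big],\qquad\hat{\mathcal F}=\hat{\mathcal I}-h(\hat p).$$

The first line of (2) corrects the pilot at its own resolution. The second adds the leakage carried by finer scales. Averaging over the three rotations cancels, to first order, the differences between members of a triple.

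**Theorem 2.** *For every separable metric space $\mathcal X$, every $\lambda>0$, every $\mathbf P\in\mathcal P(\mathcal X)$ and $N\ge1$, both $\mathbf E|\hat{\mathcal I}-\mathcal I|$ and $\mathbf E|\hat{\mathcal F}-\mathcal F|$ are*
$$\lesssim\ n^{-2\lambda}+N^{-4\lambda/(4\lambda+1)}+N^{-1/2}.\tag{3}$$

The estimator uses the features only through their pairwise distances. It needs $\lambda$, $\kappa$ and $\pi$, but not $C_\lambda$. The proof uses only that $h$ has four bounded derivatives on $[\kappa,1-\kappa]$. The same upper bound therefore holds for the mutual information between features and label.

## 5 Choosing the flipping probability

Theorems 1 and 2 show how much noise an audit can tolerate.

**Corollary 1.** *For $N\ge1$, $R(\ell_2,n,\pi)$ has the order of (3). That is,*
$$R(\ell_2,n,\pi)\asymp\begin{cases}n^{-2\lambda}&\text{if }\lambda<1/4\text{ and }\alpha\ge n^{\lambda-1/4},\\ (n\alpha^2)^{-4\lambda/(4\lambda+1)}&\text{if }\lambda<1/4\text{ and }\alpha<n^{\lambda-1/4},\\ (n\alpha^2)^{-1/2}&\text{if }\lambda\ge1/4.\end{cases}$$

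Recall that $\alpha\asymp\min\{\epsilon,1\}$. For $\lambda\ge1/4$, privacy has its usual cost and multiplies the effective sample size by $\alpha^2$. For $\lambda<1/4$, a publisher can take $\epsilon\asymp n^{\lambda-1/4}$ and keep the clean-label rate. The labels then add only $h(\pi)=\alpha\epsilon\asymp n^{2\lambda-1/2}$ to the expected privacy loss.

In every other infinite space, including the real line, the three rates hold up to a factor $n^{o(1)}$. We do not claim that the term $n^{-2\lambda}$ is sharp up to constants in fixed dimension.

## A Proofs of the lower bounds

Below, $c>0$ is a sufficiently small constant. We use four facts.

**Two priors.** Suppose two priors on $\mathcal P(\mathcal X)$ give data laws within total variation $1/2$. Suppose also that $\mathcal F\le a$ under the first and $\mathcal F\ge a+\Delta$ under the second, each with probability at least $7/8$. Then $R\ge\Delta/16$. Indeed, thresholding an estimator at $a+\Delta/2$ gives a test whose two error probabilities sum to at least $1/2$. Under one of the priors, the estimator therefore errs by at least $\Delta/2$ with probability at least $1/8$.

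**The function $h$.** We have $h(\frac12+\delta)=4\delta\operatorname{artanh}(2\delta)$. This is an even power series with nonnegative coefficients and leading term $8\delta^2$.

**Atoms.** Suppose $\mu$ has finite support, every atom has mass at least $w$, and $|\eta-\frac12|\le cw^\lambda$. Then (1) holds, because a ball of positive radius contains its center.

**Random signs.** Take distinct points $u_i,u_i'$ for $i\in[m]$, and let $\mu$ be uniform on them. For $s\in\{\pm1\}^m$, define $\mathbf P_s$ by $\eta(u_i)=\frac12+s_i\delta$ and $\eta(u_i')=\frac12-s_i\delta$. Define $\mathbf P_0$ by $\eta\equiv\frac12$. Then $p_+=\frac12$ throughout, $\mathcal F(\mathbf P_0)=0$ and $\mathcal F(\mathbf P_s)\ge8\delta^2$.

For one noisy observation, the likelihood ratios of $\mathbf P_s$ and $\mathbf P_{s'}$ with respect to $\mathbf P_0$ have inner product $1+4\alpha^2\delta^2(s\cdot s')/m$. So the uniform mixture over $s$ of the laws of the noisy sample satisfies
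$$1+\chi^2\le\mathbf E_{s,s'}\exp\big(4N\delta^2(s\cdot s')/m\big)\le\exp(8N^2\delta^4/m).$$
Since total variation is at most $\frac12\sqrt{\chi^2}$,
$$N^2\delta^4\le m/40\quad\Longrightarrow\quad\text{the mixture is within total variation }1/4\text{ of the law under }\mathbf P_0.\tag{4}$$

**Proof of Theorem 1(a).** Take $m=\lceil N^{2/(4\lambda+1)}\rceil$ and $\delta=cm^{-\lambda}$. Every $\mathbf P_s$ satisfies (1) by the fact about atoms, and (4) applies. Hence $R\gtrsim\delta^2\asymp N^{-4\lambda/(4\lambda+1)}$.

Next take $m=1$ and $s=1$, and compare $\delta=c$ with $\delta=c(1+N^{-1/2})$. The values of $\mathcal F$ differ by at least $16c^2N^{-1/2}$. The noisy label probabilities lie in $[\frac14,\frac34]$ and differ by $c\alpha N^{-1/2}$. The Kullback–Leibler divergence between the two samples is thus at most $6c^2$, and Pinsker's inequality gives $R\gtrsim N^{-1/2}$. ∎

**Proof of Theorem 1(b).** Take $m=\lceil n^{2-4\lambda}\rceil$ and $\delta=cn^{-\lambda}$. Let $u_i=e_i$ and $u_i'=-e_i$, where the $e_i$ are orthonormal, and call these points leaves. Put $o=\frac1{4\sqrt m}\sum_is_ie_i$. Let $\mathbf P_s'$ give mass $1/(8n)$ to each of the hubs $\pm o$, with $\eta(\pm o)=\frac12\pm\delta$, and follow $\mathbf P_s$ with the remaining probability.

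We check (1). Distinct leaves are at distance at least $\sqrt2$, while each leaf is within $5/4$ of both hubs. For a leaf $x$,
$$\|x\mp o\|^2=\tfrac{17}{16}\mp2\,x\cdot o\qquad\text{and}\qquad\eta(x)=\tfrac12+\delta\operatorname{sign}(x\cdot o).$$
So the unique nearest other support point to $x$ is the hub with the same value of $\eta$.

Now let $x,x'$ be support points with $\eta(x)\ne\eta(x')$. The open ball $B(x,\rho(x,x'))$ contains a hub: either $x$ itself, or the hub nearest to the leaf $x$. Since $2\delta\le C_\lambda(8n)^{-\lambda}$, condition (1) holds for $\mathbf P'_s$.

We still have $p_+=\frac12$ and $\mathcal F(\mathbf P_s')\ge8\delta^2$. A sample contains a hub with probability at most $1/4$, so the sample laws under $\mathbf P_s'$ and $\mathbf P_s$ are within total variation $1/4$. Also $N^2\delta^4\le c^4m$. By (4), the mixture over $\mathbf P_s'$ is within total variation $1/2$ of the law under $\mathbf P_0$. Hence $R\gtrsim\delta^2$. ∎

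**Proof of Theorem 1(c).** Noisy labels can be simulated from clean ones, so we may take $\pi=0$. By (a) we may take $n$ large. Constants in this proof may depend on $\gamma$.

Fix an integer $L>\max\{1,1/\gamma\}$ and let $w=n^{-1-\gamma}$. Let $V_1,V_2,\dots$ be independent, with $\Pr(V_i=j)=q_j\propto\binom Lj/j$ on $[L]$. Take $M=\lceil1/(w\,\mathbf EV_1)\rceil$ distinct points $x_i$, and give $x_i$ mass $wV_i/H$, where $H=w\sum_{i\le M}V_i$.

Under the first prior, call $x_i$ *active* if $V_i$ is even. Under the second, call it active if $V_i$ is odd. Active points have $\eta=\frac12\pm\delta$ with independent uniform signs, and the others have $\eta=\frac12$. All masses are at least $1/(LM)$, so (1) holds for $\delta=cM^{-\lambda}$.

By the law of large numbers, $H\to1$ and $(p_+-\frac12)/\delta\to0$ in probability. The total active mass tends to $(2^{L-1}-1)/(2^L-1)$ under the first prior and to $2^{L-1}/(2^L-1)$ under the second. The ratio $\mathcal F/(8\delta^2)$ has the same two limits. It remains to show that the total variation between the data laws tends to zero.

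Draw a sample of size $\mathrm{Poisson}(2nH)$. It has at least $n$ elements with probability tending to one, so it suffices to compare the laws of its counts. Under either prior, the pairs (number of visits to $x_i$, number of ones at $x_i$) are independent and identically distributed over $i$. Given $V_i=j$, the number of visits is Poisson with mean $\Lambda j$, where $\Lambda=2n^{-\gamma}$.

Let $\Delta_k$ be the law of the number of ones in $k$ visits to an active point, minus the same law for an inactive point. Then $\Delta_0=\Delta_1=0$ and $\sum_a|\Delta_k(a)|\le2$. Between the two priors, the probabilities of $k$ visits and $a$ ones differ by
$$\Delta_k(a)\sum_{j=1}^L(-1)^jq_j\,e^{-\Lambda j}\frac{(\Lambda j)^k}{k!}=\Delta_k(a)\sum_{l\ge0}\frac{(-1)^l\Lambda^{k+l}}{k!\,l!}\sum_{j=1}^L(-1)^jq_j\,j^{k+l}.$$
The inner sum vanishes for $2\le k+l\le L$, because $\sum_{j=1}^L(-1)^j\binom Ljj^r=0$ for $1\le r<L$. The total variation for one point is therefore at most $\sum_{r>L}(2L\Lambda)^r/r!\lesssim\Lambda^{L+1}$. For all $M$ points it is $\lesssim M\Lambda^{L+1}\lesssim n^{1-\gamma L}\to0$. Hence $R\gtrsim\delta^2\asymp n^{-2\lambda(1+\gamma)}$. ∎

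**Proof of Proposition 1.** Let $\mu$ be uniform on $2m$ orthonormal vectors. Let $\eta=\frac12+\delta\sigma$, where $\sigma=1$ on half of them and $\sigma=-1$ on the rest. Put $t=1/(k\alpha^2)$, and note that $h(z)\asymp(z-\frac12)^2$ on $[\kappa,1-\kappa]$.

First let $\delta=0$, so that $\mathcal I=0$. Before clipping, $\hat\eta_{n,k}(X_i)-\frac12$ is a mean of $k$ independent uniform signs, divided by $2\alpha$. By the Paley–Zygmund inequality, the error is $\gtrsim\min\{1,t\}$.

Next let $m=\lceil An/k\rceil$ for a constant $A\ge1$, and let $\delta=cm^{-\lambda}$. If $K_i$ sample points equal $X_i$, the neighbor set of $X_i$ is obtained from $[k]$ by replacing at most $K_i$ indices. The sum of $\sigma$ over this set is thus at most $|\sum_{l\le k}\sigma(X_l)|+2K_i$ in absolute value. Since $\mathbf EK_i^2\lesssim1+(n/m)^2$, adding the label variance gives
$$\mathbf E\hat{\mathcal I}_{n,k}\lesssim t+\frac{\delta^2}{k^2}\Big(k+\frac{n^2}{m^2}\Big)\lesssim t+\frac{\delta^2}{A^2},$$
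with constants independent of $A$. But $\mathcal I\ge8\delta^2$. For large $A$, the error is therefore at least $c_1(Nt)^{-2\lambda}-c_2t$, with constants $c_1,c_2>0$.

Use the first example if $t\ge\min\{1,c_1/(2c_2)\}\,N^{-2\lambda/(2\lambda+1)}$, and the second otherwise. ∎

**The case $\kappa=0$.** Take two atoms of mass $1/2$, with $\eta=c$ at one and $\eta=t$ at the other. As $t\to0$, the sample laws converge in total variation while $\mathcal F\to\infty$. The two-prior bound then holds for arbitrarily large $\Delta$, so the minimax error is infinite.

## B Proofs of the upper bounds

We assume $\lambda\le1/4$ and $n\ge12$. This suffices, because (3) at $\lambda=1/4$ is of order $N^{-1/2}$, and because $\mathcal I$ and $\mathcal F$ are bounded.

**Nearest neighbors.** Fix $x$ in the support of $\mu$, and let $X_{(i)}$ be its $i$-th nearest neighbor among $r$ independent draws from $\mu$. For one draw $X'$, the quantile transform shows that $\mu(B(x,\rho(x,X')))$ is stochastically dominated by a uniform variable. So $\mu(B(x,\rho(x,X_{(k)})))$ is dominated by the $k$-th smallest of $r$ uniforms, whose $q$-th moment is at most $q!\,(k/r)^q$. By (1) and Jensen's inequality, for each fixed integer $q\ge1$,
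$$\Big(\mathbf E\max_{i\le k}|\eta(x)-\eta(X_{(i)})|^q\Big)^{1/q}\lesssim(k/r)^\lambda.\tag{5}$$
This is a moment form of a standard bound [8, 13].

**Proof of Lemma 1.** Choose an integer $q$ with $\theta:=1/p-1/q>\lambda$. For $t<t^*$, let $\psi_t(i)$ be the value of $\eta$ at the nearest neighbor of $X_i$ among $X_1,\dots,X_{b^t}$. For $i\le b^t$ this equals $\eta(X_i)$, and for larger $i$ we can apply (5). Hence $\|\boldsymbol\eta-\psi_t\|_q\lesssim b^{-t\lambda}$.

Let $\mathrm{rep}_t(i)$ be the representative of the cell of $\mathcal A_{t+1}$ containing $i$. Put $\phi_{t^*}=\boldsymbol\eta$ and $\phi_t=\psi_t\circ\mathrm{rep}_t$. Then $\phi_t$ is constant on each cell of $\mathcal A_t$, and there are at most $b^t$ such cells. Since $\phi_{t+1}\circ\mathrm{rep}_t=\phi_{t+1}$,
$$\boldsymbol\eta-\phi_t=(\boldsymbol\eta-\phi_{t+1})-(\boldsymbol\eta-\phi_{t+1})\circ\mathrm{rep}_t+(\boldsymbol\eta-\psi_t)\circ\mathrm{rep}_t .$$
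Condition on the features and on all earlier draws. If $i$ is uniform on $[M]$, then so is $\mathrm{rep}_t(i)$. Composition with $\mathrm{rep}_t$ therefore preserves the norms of the last two terms, and
$$\|\boldsymbol\eta-\phi_t\|_q\le2\|\boldsymbol\eta-\phi_{t+1}\|_q+\|\boldsymbol\eta-\psi_t\|_q .$$
As $2b^{-\lambda}\le1/2$, iterating gives $\|\boldsymbol\eta-\phi_t\|_q\lesssim b^{-t\lambda}$.

Now write $\boldsymbol\eta=\phi_0+\sum_{t=1}^{t^*}u_t$, where $u_t=\phi_t-\phi_{t-1}$. The vector $\phi_0$ is constant, and $\|u_t\|_q\lesssim b^{-t\lambda}$. In the final order, $u_t$ is constant on each of at most $b^t$ intervals. So $u_t-\mathrm{Av}_Ku_t$ vanishes on all but at most $b^t$ of the $K$ blocks. Hölder's inequality gives
$$\|\boldsymbol\eta-\mathrm{Av}_K\boldsymbol\eta\|_p\le\sum_t2\|u_t\|_q\min\{1,b^t/K\}^\theta\lesssim\sum_tb^{-t\lambda}\min\{1,b^t/K\}^\theta\lesssim K^{-\lambda},$$
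where the last step uses $\theta>\lambda$. ∎

**Proof of Theorem 2.** Let $\Gamma$ denote the right side of (3). Since $n/12<m\le n$ and $1\le N\le n$, the definitions give
$$2^{j_0}\asymp N^{1/(2\lambda+1)},\qquad2^{-2j_1\lambda}\lesssim\Gamma,\qquad2^{j_1/2}/N\lesssim\Gamma,\qquad2^{j_1}\le2N^2.\tag{6}$$
Set $p=(8\lambda+4)/(4\lambda+1)$. Then $3\le p<4$, $p\lambda<1$ and $2^{-j_0\lambda p}\lesssim\Gamma$.

*Step 1: approximation bounds.* Let $f_a\in\mathbb R^m$ hold the values of $\eta$ at the $a$-th members of the triples. Put
$$f=\tfrac13(f_1+f_2+f_3),\qquad\xi_a=f_a-f,\qquad v=f-g,\qquad v_a=v+\xi_a .$$
All entries of these vectors lie in $[-1,1]$, and $\xi_1+\xi_2+\xi_3=0$. Lemma 1 with $K=m$ and $K=2^j$, together with Jensen's inequality, gives
$$\|\xi_a\|_p\lesssim n^{-\lambda},\qquad\|f-\Pi_jf\|_p\lesssim2^{-j\lambda}.\tag{7}$$

By (5) and Hoeffding's inequality, the pilot's $L_p$ error at each support point is $\lesssim(k/m)^\lambda+(k\alpha^2)^{-1/2}\lesssim2^{-j_0\lambda}$. The pilot is independent of the first $3m$ users, and neither reordering nor averaging increases $\|\cdot\|_p$. So $\|\Pi f-g\|_p\lesssim2^{-j_0\lambda}$, and hence $\|v\|_p\lesssim2^{-j_0\lambda}$.

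For $j\ge j_0$ we have $v-\Pi_jv=f-\Pi_jf$. For $j<j_0$ we have $\|v-\Pi_jv\|_p\le2\|v\|_p$. Thus at every level
$$\|v-\Pi_jv\|_p,\quad\|D_jv\|_p,\quad\|D_jv_a\|_p\ \lesssim\ 2^{-j\lambda}.\tag{8}$$

*Step 2: $T(v,v,v)$ is close to $\mathcal I$.* The quantity $\frac13\sum_a\langle h(f_a)\rangle$ is a mean of $3m$ independent bounded variables with expectation $\mathcal I$. Its expected distance from $\mathcal I$ is $\lesssim n^{-1/2}$. Since $\sum_a\xi_a=0$, Taylor's theorem and (7) bound its expected distance from $\langle h(f)\rangle$ by $O(n^{-2\lambda})$.

Let $G(u)=\langle h_0+h_1u+\frac12h_2u^2+\frac16h_3u^3\rangle$. By Taylor's theorem again,
$$\mathbf E|\langle h(f)\rangle-G(v)|\lesssim\mathbf E\langle v^4\rangle\le\|v\|_p^p\lesssim\Gamma .$$

On a block of level $j\ge j_0$, the vectors $h_r$ and $\Pi_jv$ are constant, while $D_jv$ takes opposite values on the two halves. Therefore
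$$G(\Pi_{j+1}v)-G(\Pi_jv)=\tfrac12\big\langle(h_2+h_3\Pi_jv)(D_jv)^2\big\rangle .$$
Summing over $j_0\le j<J$ and comparing with (2),
$$G(v)-T(v,v,v)=\frac12\sum_{j_0\le j<j_1}\big\langle h_3(\Pi_jv-\Pi_{l(j)}v)(D_jv)^2\big\rangle+\frac12\sum_{j_1\le j<J}\big\langle(h_2+h_3\Pi_jv)(D_jv)^2\big\rangle .$$
A term of the first sum vanishes unless $l(j)=3(j_1-j)<j$. By (8), Hölder's inequality and $p\ge3$,
$$\mathbf E|G(v)-T(v,v,v)|\lesssim\sum_{j<j_1}2^{-3(j_1-j)\lambda}\,2^{-2j\lambda}+\sum_{j\ge j_1}2^{-2j\lambda}\lesssim2^{-2j_1\lambda}\lesssim\Gamma .$$
Altogether, $\mathbf E|T(v,v,v)-\mathcal I|\lesssim\Gamma$.

*Step 3: the conditional mean.* Let $\mathcal G$ be generated by all features, the ordering and the pilot sample. Given $\mathcal G$, the entries of $Z_1,Z_2,Z_3$ are independent, $Z_a$ has mean $v_a$, and each entry has variance at most $\alpha^{-2}$.

The map $T$ is affine in each argument. So $\mathbf E[\hat{\mathcal I}\mid\mathcal G]$ is the average of $T(v+\xi_1,v+\xi_2,v+\xi_3)$ over the three rotations. Expand this in the $\xi_a$. The constant term is $T(v,v,v)$. The terms of degree one cancel, because each argument receives each $\xi_a$ once and $\sum_a\xi_a=0$.

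For the other terms, write $x^*=\max_j|\Pi_jx|$ and $Sx=(\sum_j(D_jx)^2)^{1/2}$. The sequence $\Pi_jx$, evaluated at a uniform coordinate, is a martingale. The maximal and square function inequalities of Doob and Burkholder [4] give $\|x^*\|_3+\|Sx\|_3\le C\|x\|_3$, with $C$ universal.

By Cauchy–Schwarz in $j$, the bilinear parts of $T$ are bounded by constant multiples of $\langle x^*y^*\rangle$ and $\langle Sy\,Sz\rangle$. The trilinear parts are bounded by constant multiples of $\langle x^*y^*z^*\rangle$ and $\langle x^*\,Sy\,Sz\rangle$. In each remaining term, two arguments are among the $\xi_a$, and any third argument is bounded by 1. Hölder's inequality and (7) yield
$$\mathbf E\big|\mathbf E[\hat{\mathcal I}\mid\mathcal G]-T(v,v,v)\big|\lesssim\max_a\|\xi_a\|_3^2\lesssim n^{-2\lambda}.$$

*Step 4: the conditional variance.* We treat $T(Z_1,Z_2,Z_3)$, as the other rotations are identical. Given $\mathcal G$, each entry of $\Pi_jZ_a$ or $D_jZ_a$ has variance at most $\beta_j:=2^j/(m\alpha^2)\asymp2^j/N$.

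The first line of (2) is an average of $2^{j_0}$ independent terms, one per block. Each is a multi-affine function, with bounded coefficients, of three independent variables with bounded means and variances at most $\beta_{j_0}\lesssim1$. The variance of this line is thus $\lesssim2^{-j_0}\beta_{j_0}\lesssim1/N$.

For the second line, fix $j$ and write $l=l(j)$, $A=h_2+h_3\Pi_lZ_1$ and $T_j=\langle A\,D_jZ_2\,D_jZ_3\rangle$. Given also $Z_1$, the variable $T_j$ is an average of $2^j$ independent terms, so
$$\operatorname{Var}(T_j\mid\mathcal G,Z_1)\le2^{-j}\Big\langle A^2\big(\beta_j^2+\beta_j(D_jv_2)^2+\beta_j(D_jv_3)^2\big)\Big\rangle .$$
Here $\mathbf E[A^2\mid\mathcal G]\lesssim1+\beta_l$ entrywise.

Up to a $\mathcal G$-measurable term, $\mathbf E[T_j\mid\mathcal G,Z_1]$ equals $\langle Z_1\,\Pi_l(h_3\,D_jv_2\,D_jv_3)\rangle$. Its variance given $\mathcal G$ is $\lesssim N^{-1}\langle(D_jv_2)^2\rangle$. Adding the two contributions and using (8),
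$$\mathbf E\operatorname{Var}(T_j\mid\mathcal G)\lesssim\Big(1+\frac{2^l}N\Big)\Big(\frac{2^j}{N^2}+\frac{2^{-2j\lambda}}N\Big)\lesssim\frac{2^j}{N^2}+\frac{2^{j+l}}{N^3}.$$
The last step holds because $2^{-2j\lambda}\lesssim2^j/N$ for $j\ge j_0$.

The exponent $j+l(j)=\min\{2j,\,3j_1-2j\}$ is at most $3j_1/2$, and it decreases linearly on both sides of $j=3j_1/4$. Summing standard deviations and using (6),
$$\mathbf E\big|\hat{\mathcal I}-\mathbf E[\hat{\mathcal I}\mid\mathcal G]\big|\lesssim N^{-1/2}+\frac{2^{j_1/2}}N+\frac{2^{3j_1/4}}{N^{3/2}}\lesssim N^{-1/2}+\frac{2^{j_1/2}}N\lesssim\Gamma .$$

Steps 2–4 give $\mathbf E|\hat{\mathcal I}-\mathcal I|\lesssim\Gamma$. Finally, $p_+\in[\kappa,1-\kappa]$ and $h$ is Lipschitz on this interval, so $\mathbf E|h(\hat p)-h(p_+)|\lesssim N^{-1/2}$. This proves the bound for $\hat{\mathcal F}$. ∎
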